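\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\dotprod}[1]{\left\langle #1\right\rangle}
\newcommand{\fl}{\mathrm{fl}}
\newcommand{\Os}{O_{*}}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\title{A stability threshold for parallel action constrained preconditioners in floating point arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The parallel preconditioner of Gower and Gondzio absorbs up to $q$ conjugate gradient directions in one block update. In exact arithmetic this is the same as $q$ sequential BFGS updates. We determine how far the full memory method can be trusted in $t$-bit round-to-nearest arithmetic with unbounded exponents, for all sufficiently large $t$. We construct one fixed matrix $Q=G^TG$ of condition number $O(t^2)$, applied as $G^T(Gp)$, and a sequence of right-hand sides, on which the method with $q=t$ gives the preconditioned matrix arbitrarily prescribed eigenvalues between $4$ and $2^{\Omega(t)}$. The resulting preconditioner can force even exact conjugate gradients to take $n/(3t^2)$ steps to halve the error, in dimension $n=2^{\Omega(t)}$. With sequential updates, or with no preconditioner, $O(t)$ steps suffice. A matching stability result shows that, for condition numbers $t^3\le\kappa\le2^{ct}$ and problem sizes up to a small power of $2^t$, the largest safe block size is $\Theta(t/\log\kappa)$. The example uses the actual rounding errors of the arithmetic.
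\end{abstract}

\section{Introduction}

\subsection{Motivation}

A run of the Preconditioned Conjugate Gradients (PCG) method reveals the action of the system matrix on every search direction. Gower and Gondzio~\cite{GG} use these actions to update a preconditioner for the next system, with their quasi-Newton action constrained (quNac) formula. Because the directions are conjugate, the small matrix that the formula inverts is the identity, and their implementation leaves it out. What remains is a few matrix products that can run in parallel. By their Unravelling Proposition~\cite[Proposition 2.3]{GG}, the result in exact arithmetic equals a sequence of BFGS updates, whatever the number of directions.

Larger blocks give more parallelism, so we ask how large a block can be. Computed directions are not conjugate. An eigenvector with an outlying eigenvalue may enter the same run several times. Sequential updates are not harmed by this. The parallel update subtracts the same correction once for each appearance, and after three appearances the outlier is about four times larger than before. We show that this can be repeated, even for a constant and well conditioned matrix.

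Let $t$ be the number of bits in the significand, $q$ the cap on the number of PCG steps and $\kappa$ a bound on the condition number. For large $t$, and with all problem sizes bounded by a small power of $2^t$, we prove the following about the full memory method.
\begin{enumerate}
\item[(i)] On sequences of small total variation, sequential updates keep the preconditioned condition number below $9\kappa$. So does the parallel update if $\min\{q,\sqrt\kappa\log\kappa\}\log\kappa$ is at most a small multiple of $t$ (Proposition~\ref{prop:safe}).
\item[(ii)] If $\kappa$ is at least a large multiple of $t^2$ and $q\ge350\,t/\log(\kappa/t^2)$, then for a suitable fixed matrix and suitable right-hand sides the parallel update produces any prescribed eigenvalues between $4$ and $2^{\Omega(t)}$ (Proposition~\ref{prop:any}). The preconditioner can then be exponentially worse, in $t$, than none (Corollary~\ref{cor:slow}).
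\end{enumerate}
Thus trouble begins when $\kappa$ is roughly the square of the number of bits, far below the reciprocal of the unit roundoff. The results are asymptotic in $t$. Our constants are too large for them to say anything about $t=53$.

\subsection{Background}\label{sec:back}

Consider symmetric positive definite systems of order $n$,
\[ Q_kd_k=b_k,\qquad k=1,\dots,K, \]
and set $H_1=I$. Each system is passed to PCG with the current preconditioner~\cite[Algorithm 5.2]{GG}. Dropping the index $k$, PCG starts from $r_0=b\neq0$ and $p_0=z_0=Hr_0$, and its $j$th step is
\begin{equation}\label{eq:pcg}
\begin{aligned}
y_j&=Qp_j, & c_j&=\dotprod{p_j,y_j}, & \alpha_j&=\dotprod{r_j,z_j}/c_j,\\
r_{j+1}&=r_j-\alpha_jy_j, & z_{j+1}&=Hr_{j+1}, & \beta_j&=\dotprod{r_{j+1},z_{j+1}}/\dotprod{r_j,z_j},\\
p_{j+1}&=z_{j+1}+\beta_jp_j.
\end{aligned}
\end{equation}
The call ends after $q$ steps or when $\norm{r_{j+1}}/\norm{r_0}<0.01$. A direction with $c_j\le0$ is discarded and also ends the call. Let $S$ and $Y$ have the columns $p_j/\sqrt{c_j}$ and $y_j/\sqrt{c_j}$, one for each step taken. The tolerance in~\cite{GG} is $0.01$ unless $b$ is small, and scaling $b$ by a power of two avoids that case.

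The \emph{parallel variant}~\cite[Algorithm 5.3]{GG} obtains the next preconditioner from
\begin{equation}\label{eq:update}
H_+=H+S\bigl(I+Y^T(HY)\bigr)S^T-(HY)S^T-\bigl((HY)S^T\bigr)^T .
\end{equation}
The \emph{sequential variant} applies~\eqref{eq:update} to one column of $S$ and $Y$ at a time, which is the BFGS update. In both variants we copy the upper triangle of $H_+$ to the lower one. Without this precaution a skew-symmetric part $Z$ of $H$ would become $Z+SY^TZYS^T$. That is a separate and easily removed source of growth, similar to one known in Kalman filtering~\cite{VV}.

We use binary floating point numbers with $t$-bit significands and unbounded exponents, and put $u=2^{-t}$. Every operation is rounded to nearest, and sums are accumulated in order of increasing index. Besides the standard error bounds for sums and products~\cite[Chapter 3]{Higham}, we need two facts. If $x$ is a floating point number and $y$ is real, then
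\begin{align}
|\fl(x+y)-x|&\le2|y|, \label{eq:near}\\
\fl(x+y)&=x\quad\text{whenever }|y|\le u|x|/4. \label{eq:absorb}
\end{align}
The first holds because $x$ is a candidate for the rounded value, and the second because the neighbours of $x$ are at distance at least $u|x|$.

Logarithms are to base two and norms are Euclidean. The letter $C$ denotes absolute constants. We fix a small absolute constant $c\le1/16$, put
\[ \omega=2^{4ct}, \]
and write $\Os(x)$ for any quantity of norm at most $\omega^Cx$. These exponents $C$ never depend on $c$. We may therefore take $c$ small enough, and then $t\ge t_0$ large enough, that each factor $\Os(1)$ in this paper is at most $u^{-1/100}$. We assume $t\ge t_0$ throughout. The lemmas are stated under the following \emph{standing bounds}, which we verify when applying them: $n,q\le\omega$, the matrix $H$ is symmetric, and the eigenvalues of $Q$ and of $HQ$ lie in $[\omega^{-2},\omega^2]$.

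\subsection{Format of the paper}

Section~\ref{sec:prior} places the results among earlier work. In Section~\ref{sec:update} we describe the update when the directions need not be conjugate, and prove the stability result. Section~\ref{sec:cg} collects the properties of PCG that survive rounding. In Section~\ref{sec:matrix} we build a matrix whose rounding errors can be chosen through the order of its rows, and use it to make PCG sample one eigenvector repeatedly. Section~\ref{sec:fail} turns this into the main example, and Section~\ref{sec:conc} concludes.

\subsection{Prior work and Connections}\label{sec:prior}

Morales and Nocedal~\cite{MN} build preconditioners from conjugate gradient directions by sequential BFGS updates. Gratton, Sartenaer and Tshimanga~\cite{GST} study the block formula in exact arithmetic. They prove its equivalence with BFGS updates for conjugate directions, and that it does not expand the spectrum. Lemma~\ref{lem:normal}(i) is a form of the latter result. Later block BFGS methods~\cite{GGR,GaoG} keep and factorize the small matrix that~\eqref{eq:update} omits, and our example does not concern them.

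It is known that simplified low rank preconditioners suffer when their input is inexact. Giraud and Gratton~\cite{GiG} give a first order analysis of spectral preconditioners built from approximate eigenvectors, and Tshimanga et al.~\cite{TGWS} compare such preconditioners in data assimilation. The two variants of~\eqref{eq:update} are also related much as classical and modified Gram--Schmidt are~\cite{Bjorck}. We know of no earlier threshold for the block size in~\eqref{eq:update}, and of no proof that its errors can compound along a sequence of systems.

Paige~\cite{Paige} explained how the Lanczos process loses orthogonality along converged Ritz vectors. Greenbaum~\cite{G89} showed that a perturbed run behaves like an exact run on a larger matrix with clustered eigenvalues, and Musco, Musco and Sidford~\cite{MMS} prove lower bounds for polynomial approximation on such clusters. These analyses allow repeated eigenvectors. They cannot force them, since their error models include exact arithmetic. Sinha~\cite{Sinha} follows the roundings of small examples exactly, to separate conjugate gradients from a Lanczos--Galerkin computation. Our approach is to determine a few roundings exactly and to show that they dominate all others along one eigenvector.

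We borrow several tools. Lemma~\ref{lem:local} is a version of the known preservation of local orthogonality~\cite{Paige,ST}, written in the bidiagonal form of Golub and Kahan~\cite{GK}. Tridiagonal matrices started at a coordinate vector are used to control floating point Lanczos runs in~\cite{SiT}. The right-hand side in Corollary~\ref{cor:slow} is the classical worst case one~\cite{G79}.

\section{The update without conjugacy}\label{sec:update}

\subsection{A normal form}

Let $R$ be a square matrix with $R^TR=Q$. The symmetric matrix $M=RHR^T$ is similar to $HQ$. For the computed directions $p_j$ that enter an update, define
\[ P=\sum_j\frac{Rp_j(Rp_j)^T}{\norm{Rp_j}^2},\qquad M_+=P+(I-P)M(I-P). \]
We call $w^TPw$ the \emph{weight} of a unit vector $w$. For conjugate directions $P$ is an orthogonal projector, and every weight is at most one.

\begin{lemma}[Normal Form]\label{lem:normal}
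If products $Qp$ are computed with error $\Os(\eta)\norm p$, where $u\le\eta\le\sqrt u$, then the computed update satisfies $RH_+R^T=M_++\Os(\eta)$. Furthermore:
\begin{enumerate}
\item[(i)] If $P$ is an orthogonal projector, the spectrum of $M_+$ lies in the smallest interval that contains $1$ and the spectrum of $M$.
\item[(ii)] We have $\norm{M_+}\le q+q^2\norm M$. If $M\succeq\lambda I$ with $0<\lambda\le1/2$, then $M_+\succeq\lambda I$.
\item[(iii)] If $Mw=\Lambda w$ and $\norm w=1$, then $w^TM_+w\ge\Lambda(w^TPw-1)^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
By the standing bounds, $c_j=(1+\Os(\eta))\norm{Rp_j}^2$. Hence $Y=QS+\Os(\eta)$ and $RSS^TR^T=P+\Os(\eta)$. The right side of~\eqref{eq:update} equals $SS^T+(I-SY^T)H(I-YS^T)$, and it is evaluated with error $\Os(u)$. This gives the first claim.

In case (i), $M_+$ is the identity on the range of $P$ and a compression of $M$ on the orthogonal complement. Item (ii) follows from $0\preceq P\preceq qI$ and from $x+\lambda(1-x)^2\ge\lambda$ for $x\ge0$. Item (iii) follows from $P\succeq0$ and $M\succeq\Lambda ww^T$.
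\end{proof}

\subsection{Systems that are solved in one step}

Easy right-hand sides let us reset one eigenvalue and lower another by a controlled amount.

\begin{lemma}[Tuning]\label{lem:tune}
Suppose that $Q$ has condition number at most $\kappa$ and that products are computed with error $\Os(u)\norm p$. Let $\mu$ and $\Lambda$ be two eigenvalues of $M$, and let $0\le\zeta\le1/(200\sqrt\kappa)$, with $\mu\le\Lambda$ if $\zeta>0$. There is a floating point vector $b$ on which PCG takes one step, and for which the update replaces $\mu$ and $\Lambda$ by
\[ 1\quad\text{and}\quad\frac{\Lambda+\zeta^2\mu}{1+\zeta^2} \]
and keeps the other eigenvalues, all up to $\Os(u)$.
\end{lemma}
\begin{proof}
Let $v$ and $w$ be orthonormal eigenvectors for $\mu$ and $\Lambda$. Put $\bar r=v/\mu+\zeta w/\Lambda$, and first consider $b=R^T\bar r$ in exact arithmetic. Then $Rp_0=M\bar r=v+\zeta w$, and $R^{-T}r_1$ is the component of $\bar r$ orthogonal to this vector. Therefore
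\[ \norm{R^{-T}r_1}\le\norm{\bar r-(v+\zeta w)/\mu}\le\zeta/\mu\le\zeta\norm{\bar r}, \]
so $\norm{r_1}/\norm{r_0}\le\zeta\sqrt\kappa\le1/200$ and the call ends. The matrices $M_+$ and $M$ differ only on the span of $v$ and $w$. There $M_+$ has the eigenvectors $v+\zeta w$ and $w-\zeta v$, with the stated eigenvalues. Rounding $b$ and the single step changes the residual ratio and $P$ by $\Os(u)$. Lemma~\ref{lem:normal} and Weyl's inequality finish the proof.
\end{proof}

\subsection{When the update is safe}

\begin{proposition}[Safe Block Sizes]\label{prop:safe}
Let $\kappa\ge2$ and $n,K,q,\kappa\le2^{4ct}$. Suppose that the eigenvalues of every $Q_k$ lie in an interval $[\lambda_-,\lambda_+]$ containing $1$, with
\[ \lambda_+/\lambda_-\le\kappa\quad\text{and}\quad\sum_k\norm{Q_{k+1}-Q_k}\le\lambda_-, \]
and that each product $Q_kp$ is computed with error at most $\sqrt u\norm p$. Then the sequential variant keeps the eigenvalues of $H_kQ_k$ and $H_{k+1}Q_k$ in $[\lambda_-/3,3\lambda_+]$ for all $k\le K$. So does the parallel variant if
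\begin{equation}\label{eq:safe}
\min\{q,\sqrt\kappa\log\kappa\}\log\kappa\le4ct .
\end{equation}
\end{proposition}
\begin{proof}
We use induction on the updates. The induction hypothesis is that the spectrum has stayed in $[\lambda_-/3,3\lambda_+]$, which implies the standing bounds. We first show that $P$ is within $\Os(\sqrt u)$ of an orthogonal projector. For a single column $P$ is a projector, so consider the parallel variant.

By homogeneity we may measure the vectors in units of $\norm b$. Compare the computed run with the exact run that has the same $Q$, $H$ and $b$. The norms of $Q^{\pm1}$ and $H^{\pm1}$ are at most $\kappa^C$. The exact run satisfies
\[ \dotprod{p_j,r_j}=\dotprod{r_j,z_j},\qquad p_j^TQp_j\le z_j^TQz_j,\qquad \norm{r_j}\le2\sqrt\kappa\,e^{-2j/(3\sqrt\kappa)}, \]
where the last inequality is the Chebyshev bound for condition number $9\kappa$. Hence, as long as $\norm{r_j}\ge1/200$, we have $j\le C\sqrt\kappa\log\kappa$, and $\norm{r_j}$ and $\norm{p_j}$ lie between $\kappa^{-C}$ and $\kappa^C$.

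The step $(r_j,p_j)\mapsto(r_{j+1},p_{j+1})$ is a rational map that divides only by $r_j^THr_j$ and $p_j^TQp_j$. It is thus $\kappa^C$-Lipschitz within distance $\kappa^{-C}$ of such an exact state, and there it is computed with error $\Os(\sqrt u)$. By induction on $j$, the two runs differ at state $j$ by $\kappa^{Cj}\Os(\sqrt u)$, which is $\Os(\sqrt u)$ by~\eqref{eq:safe}. This induction lasts as long as the computed run does: if its stopping test fails at $r_j$, then the exact residual has norm at least $1/200$. The normalized computed directions are therefore within $\Os(\sqrt u)$ of conjugate ones, which proves the claim about $P$.

By Lemma~\ref{lem:normal}(i), each of the at most $Kq$ updates enlarges an interval containing $1$ and the spectrum by $\Os(\sqrt u)$. Replacing $Q_k$ by $Q_{k+1}$ changes each eigenvalue by a factor of at most $1+\norm{Q_{k+1}-Q_k}/\lambda_-$, and the product of these factors is at most $e$. So the spectrum stays within $\Os(\sqrt u)$ of $[\lambda_-/e,e\lambda_+]$, which concludes the induction.
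\end{proof}

\section{Conjugate Gradients in floating point}\label{sec:cg}

In this section products are computed with error $\Os(u)\norm p$. We run~\eqref{eq:pcg} for $m\le\omega$ steps without the stopping test, and assume that the computed $r_j$ and $p_j$ are nonzero for $j\le m$. Put
\[ A=H^{1/2}QH^{1/2},\qquad B=A^{1/2},\qquad\hat r_j=H^{1/2}r_j,\qquad\hat p_j=H^{-1/2}p_j . \]
With the choice $R=BH^{-1/2}$, the matrix $M$ of Section~\ref{sec:update} is $A$. The standard error bounds give $\hat p_0=\hat r_0+\Os(u)\norm{\hat r_0}$ and
\begin{equation}\label{eq:pert}
\begin{aligned}
\hat r_{j+1}&=\hat r_j-\alpha_jA\hat p_j+\Os(u)(\norm{\hat r_j}+\alpha_j\norm{\hat p_j}), &
\alpha_j&=(1+\Os(u))\norm{\hat r_j}^2/\norm{B\hat p_j}^2,\\
\hat p_{j+1}&=\hat r_{j+1}+\beta_j\hat p_j+\Os(u)(\norm{\hat r_{j+1}}+\beta_j\norm{\hat p_j}), &
\beta_j&=(1+\Os(u))\norm{\hat r_{j+1}}^2/\norm{\hat r_j}^2 .
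\end{aligned}
\end{equation}
We interleave residuals and directions into one sequence. With the computed scalars, let $F_j=\alpha_0\cdots\alpha_{j-1}$ and
\[ g_{2j}=(-1)^j\frac{\hat r_j}{F_j},\qquad g_{2j+1}=(-1)^j\frac{B\hat p_j}{F_j},\qquad a_{2j+1}=\frac1{\alpha_j},\qquad a_{2j+2}=\frac{\beta_j}{\alpha_j}. \]
Let $v_i=g_i/\norm{g_i}$ and $\gamma_i=\norm{g_i}/\norm{g_{i-1}}$, with the conventions $a_0=\gamma_0=0$ and $g_{-1}=v_{-1}=0$. Then~\eqref{eq:pert} becomes
\begin{equation}\label{eq:three}
g_{i+1}=Bg_i-a_ig_{i-1}+\Os(u)(\norm{g_i}+a_i\norm{g_{i-1}}),\qquad a_i=(1+\Os(u))\gamma_i^2 .
\end{equation}
Note that $v_{2j+1}=\pm Rp_j/\norm{Rp_j}$.

\begin{lemma}[Local Relations]\label{lem:local}
For $0\le i\le2m$ we have $\gamma_i=\Os(1)$ and
\begin{align}
\gamma_{i+1}v_{i+1}+\gamma_iv_{i-1}&=Bv_i+\Os(u), \label{eq:unit}\\
\gamma_i^2&=\gamma_i\,v_{i-1}^TBv_i+\Os(u). \label{eq:inv}
\end{align}
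For $j<m$, both $\norm{r_j}$ and $\alpha_j\norm{p_j}$ are $\Os(\norm{r_0})$.
\end{lemma}
\begin{proof}
Dividing~\eqref{eq:three} by $\norm{g_i}$ gives~\eqref{eq:unit} with the error $\Os(u)(1+\gamma_i)$. Thus $\gamma_{i+1}\le\norm B+1+(1+\Os(u))\gamma_i$, so $\gamma_i=\Os(1)$ and~\eqref{eq:unit} follows. Take the inner product of~\eqref{eq:unit} with $\gamma_{i+1}v_{i+1}-\gamma_iv_{i-1}$. It shows that $\gamma_i^2-\gamma_iv_{i-1}^TBv_i$ changes by $\Os(u)$ from $i$ to $i+1$. This quantity is zero for $i=0$, which proves~\eqref{eq:inv}.

Write $\hat p_j^T\hat r_j=(1+\delta_j)\norm{\hat r_j}^2$, so that $\delta_0=\Os(u)$, and suppose that $|\delta_j|\le1/2$. Then $\norm{\hat p_j}\ge\norm{\hat r_j}/2$ and $\alpha_j=\Os(1)$. Since $\gamma_{2j+1}=\Os(1)$, we also have $\norm{\hat p_j}=\Os(\norm{\hat r_j})$. Now~\eqref{eq:pert} gives
\[ \norm{\hat r_{j+1}}=\Os(\norm{\hat r_j}),\qquad\beta_j\norm{\hat p_j}=\Os(\norm{\hat r_{j+1}}),\qquad\hat p_j^T\hat r_{j+1}=(\delta_j+\Os(u))\norm{\hat r_j}^2, \]
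and hence $\delta_{j+1}=\delta_j+\Os(u)$. By induction every $\delta_j$ is $\Os(u)$. Finally,
\[ \hat r_{j+1}^TA^{-1}\hat r_{j+1}=\hat r_j^TA^{-1}\hat r_j-\alpha_j(1+2\delta_j)\norm{\hat r_j}^2+\Os(u)\norm{\hat r_j}^2\le(1+\Os(u))\,\hat r_j^TA^{-1}\hat r_j, \]
which yields the last claim.
\end{proof}

The next lemma says that an outlier of small weight can influence the coefficients in only a few steps.

\begin{lemma}[Few Exceptional Steps]\label{lem:few}
Let $w$ be a unit eigenvector of $A$ with eigenvalue $\sigma^2$, $\sigma>0$, and let all other eigenvalues be at most $5$. Suppose that
\begin{equation}\label{eq:light}
\sum_{j<m}(w^Tv_{2j+1})^2\le3 .
\end{equation}
Then $a_{2j},a_{2j+1}\le300$ for all but at most $11$ indices $j<m$. If also $2^m\le\omega$, then $\prod_{i<2m}(3+a_i)=\Os(1)$, and $\norm{g_i}=\Os(\norm{g_0})$ for $i<2m$.
\end{lemma}
\begin{proof}
Let $x_i=w^Tv_i$. Since $|v_{i-1}^TBv_i|\le\sigma|x_{i-1}x_i|+\sqrt5$, relation~\eqref{eq:inv} gives $\gamma_i\le\sigma|x_{i-1}x_i|+3$. Inserting this in the component of~\eqref{eq:unit} along $w$, we get
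\[ \sigma|x_i|\le\sigma|x_i|\,(x_{i-1}^2+x_{i+1}^2)+7 . \]
If $x_{2j-1}^2+x_{2j+1}^2\le1/2$, it follows that $\sigma|x_{2j}|\le14$. Then $\gamma_{2j},\gamma_{2j+1}\le17$, and so $a_{2j},a_{2j+1}\le300$. By~\eqref{eq:light} the numbers $x_{2j-1}^2+x_{2j+1}^2$ sum to at most $6$, so at most $11$ of them exceed $1/2$. At those indices $a_i=\Os(1)$. This bounds the product, and $\gamma_i\le3+a_i$ bounds $\norm{g_i}$.
\end{proof}

\section{A matrix with prescribed rounding errors}\label{sec:matrix}

\subsection{The construction}

Let $\Lambda_0$ be a power of four with $2^{72/c}\le\Lambda_0\le\omega/2$, and put
\[ L=1+\left\lceil\frac{12t}{\log\Lambda_0}\right\rceil,\qquad m=12(L+3)\le\frac{144t}{\log\Lambda_0}+60,\qquad h=2^{-\lceil t/8\rceil}. \]
Then $2^m\le\omega$ and $2^{-8}u\le h^8\le u$. Let $N$ be the least power of four greater than $m$, so that $N\le4m\le t$.

There is one special coordinate, with unit vector $e_*$. For each \emph{round} $\rho=1,\dots,t$ there are two \emph{chains} of coordinates, with \emph{sites} $\ell=0,\dots,N-1$ and unit vectors $e_{\rho,\ell}$ and $e'_{\rho,\ell}$. Let $X_\rho$ consist of the special coordinate and the chains of rounds $1,\dots,\rho$. The dimension is $1+2tN\le3t^2$. The matrix $G$ has two kinds of rows.

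The \emph{base rows} are $\sqrt{\Lambda_0}\,e_*^T$ and, for each chain, the $N$ rows that map its entries $x_0,\dots,x_{N-1}$ to the differences $\tilde x_\ell-\tilde x_{\ell+1}$. Here
\[ \tilde x_0=x_0/\sqrt N,\qquad\tilde x_\ell=x_\ell\quad(0<\ell<N),\qquad\tilde x_N=0 . \]
Define $J$ by $x^TJx=\sum_\ell(\tilde x_\ell-\tilde x_{\ell+1})^2$. The Cauchy--Schwarz inequality gives $\tilde x_\ell^2\le Nx^TJx$, so the eigenvalues of $J$ lie in $[1/(2N^2),4]$. The vector $\phi=(1,N^{-1/2},\dots,N^{-1/2})^T$ has norm at most $\sqrt2$, and $J\phi$ vanishes except at site $N-1$.

The \emph{steering rows} come in groups of four. For each round $\rho$, coordinate $o\in X_{\rho-1}$ and site $\ell$, the group consists of the transposes of
\begin{equation}\label{eq:group}
h^5e_o+\varepsilon h^{10}e'_{\rho,\ell},\qquad h^5e_o+he_{\rho,\ell},\qquad h^5e_o-he_{\rho,\ell},\qquad h^5e_o-\varepsilon h^{10}e'_{\rho,\ell},
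\end{equation}
in this order. The sign $\varepsilon=\varepsilon(\rho,o,\ell)\in\{1,-1\}$ will be chosen later. We list the groups by decreasing $\rho$, then by $o$, then by increasing $\ell$. The base rows come last.

Changing a sign only exchanges two rows, so $Q=G^TG$ does not depend on the signs. The cross terms cancel within each group. Therefore
\begin{equation}\label{eq:Q}
Q=(\Lambda_0\oplus J\oplus\dots\oplus J)+\Delta,\qquad\Delta\succeq0\text{ diagonal},\qquad\Delta=\Os(h^2),
\end{equation}
and the eigenvalues of $Q$ lie in $[1/(2t^2),2\Lambda_0]$.

\subsection{The computed products}

Let $y$ be the computed value of $G^T(Gp)$ for a floating point vector $p$. Its error is $\Os(u)\norm p$. The nonzero entries of $G$ are signed powers of two, so only additions are rounded. We say that a vector \emph{has reached at most site $j$ of round $\rho$} if it is supported on $X_{\rho-1}$ and on the sites $0,\dots,j$ of the two chains of round $\rho$.

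\begin{lemma}[Causality]\label{lem:causal}
If $p$ is supported on $X_\rho$, then so is $y$, and $y$ does not depend on the signs of later rounds. If $p$ has reached at most site $j\le N-2$ of round $\rho$, then $y$ has reached at most site $j+1$, and does not depend on the signs $\varepsilon(\rho,o,\ell)$ with $\ell>j$. On each of the two chains, the entry of $y$ at site $j+1$ is then $-\tilde x_j$, where $x$ is the part of $p$ on that chain.
\end{lemma}
\begin{proof}
Consider a site beyond the stated support of $p$. All four rows of each group for this site evaluate to $h^5p_o$, whatever the sign. Now consider the sum that produces an entry of $y$ at this site. The steering rows of later rounds contribute zeros. Those of its own round contribute pairs of opposite numbers, with only zeros inside each pair. The partial sum is therefore exactly zero when the base rows begin, and these rows give the stated values.
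\end{proof}

In the sum for a coordinate $o\in X_{\rho-1}$, the two middle rows of a group can erase the partial sum that precedes them. The last row of the last active group is then left without its partner.

\begin{lemma}[Prescribed Error]\label{lem:error}
Suppose that $p$ has reached at most site $j$ of round $\rho$, that both of its entries at site $j$ equal $\pi>0$, and that $\norm p=\Os(\pi)$. Let $p^X$ be the part of $p$ on $X=X_{\rho-1}$. Then for every $o\in X$,
\[ y_o=(Qp)_o-\varepsilon(\rho,o,j)\,h^{15}\pi+\Os(u)\bigl(\norm{p^X}+h^{15}\pi\bigr). \]
\end{lemma}
\begin{proof}
Suppose first that $|p_o|\ge h^6\pi$. In a row that links $o$ to a coordinate outside $X$, the two entries have product at most $h^6$ in absolute value. The standard componentwise bound gives
\[ y_o-(Qp)_o=\Os(u)(\norm{p^X}+h^6\norm p)=\Os(u)\norm{p^X}. \]
As $h^{15}\pi\le u|p_o|$, the claim holds in this case.

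Now let $|p_o|<h^6\pi$, and follow the sum for $y_o$. Each row of a later round that involves $o$ adds $h^{10}p_o$, which is smaller than $h^{15}\pi$ in absolute value. Next come the groups of round $\rho$ for $o$ and the sites $\ell<j$. The first and fourth terms of such a group are $\Os(h^{15}\pi)$. By~\eqref{eq:near}, the middle terms are within $2h^{15}\pi$ of $\xi$ and $-\xi$, where $\xi=h^6e_{\rho,\ell}^Tp$ is a floating point number. Applying~\eqref{eq:near} with $x=\xi$ shows that the group turns a partial sum $s$ into one of size at most $C|s|+\Os(h^{15}\pi)$. Since $C^j\le C^{4m}=\Os(1)$, the partial sum is $\Os(h^{15}\pi)$ just before the second row of the group for site $j$.

By~\eqref{eq:absorb}, the second and third terms of that group are exactly $h^6\pi$ and $-h^6\pi$. Moreover $\Os(h^{15}\pi)\le uh^6\pi/4$. Using~\eqref{eq:absorb} again, the partial sum is exactly $h^6\pi$ after the second term and exactly zero after the third. By~\eqref{eq:near}, the fourth term is within $2h^{10}|p_o|$ of $-\varepsilon(\rho,o,j)h^{15}\pi$.

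The remaining terms depend only on $p^X$. In exact arithmetic they sum to $(Qp)_o+\Os(h^{10}|p_o|)$, because each complete group contributes exactly $4h^{10}p_o$. Evaluating and accumulating them adds an error $\Os(u)(\norm{p^X}+h^{15}\pi)$.
\end{proof}

The prescribed error has relative size about $u^{15/8}$, much smaller than $u$. It matters because the competing errors on $X$ are proportional to the part of the vector on $X$. This will make them as small as $\Os(u^2)$.

\subsection{Sampling one eigenvector repeatedly}

\begin{proposition}[Repeated Sampling]\label{prop:repeat}
Let $X=X_{\rho-1}$ and $H=H_X\oplus I$. Suppose that $H_XQ_X$ has one eigenvalue $\Lambda\in[\Lambda_0,\omega]$ and that its other eigenvalues lie in $[1/2,2]$. Let $b=e_{\rho,0}+e'_{\rho,0}$ and $m\le q\le\omega$. The signs of round $\rho$ can be chosen so that PCG takes at least $m$ steps, and the unit eigenvector $w$ of $A$ for $\Lambda$ has weight greater than $3$.
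\end{proposition}
\begin{proof}
The matrices $H$, $Q$ and $B$ are block diagonal with respect to $X$ and its complement. The vector $w$ is supported on $X$, and by~\eqref{eq:Q} all other eigenvalues of $A$ are at most $5$. Put $\sigma=\sqrt\Lambda$.

\emph{The run lasts $m$ steps.} Ignore the stopping test for now. By Lemma~\ref{lem:causal} and induction on $j\le m$, the vectors $r_j$ and $p_j$ have reached at most site $j$, and do not depend on the signs at sites $\ell\ge j$. Their entries at site $j$ of both chains have a common value $\pi_j$, with
\[ \pi_0=1,\qquad\pi_1=\alpha_0/\sqrt N,\qquad\pi_{j+1}=\fl(\alpha_j\pi_j)\quad(j\ge1). \]
In particular $r_j$ and $p_j$ are nonzero, $\alpha_j>0$, Section~\ref{sec:cg} applies, and
\begin{equation}\label{eq:front}
1/(2\sqrt N)\le\pi_j/F_j\le2 .
\end{equation}
Place $\phi$ on the first chain of round $\rho$. For $j<m$ the vector $p_j$ vanishes at site $N-1$, so $\phi^TQp_j=\Os(h^2)\norm{p_j}$. The last claim of Lemma~\ref{lem:local} now gives $\phi^Tr_j=1+\Os(h^2)$ for $j\le m$. Hence $\norm{r_j}/\norm{r_0}\ge0.4$, and the tolerance is not met in the first $m$ steps, whatever the signs.

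\emph{The choice of signs.} Let $\tau_i=w^Tg_i$, and define
\[ f_{2j}=0,\qquad f_{2j+1}=(-1)^{j+1}h^{15}\frac{\pi_j}{F_j}\,H^{1/2}\sum_{o\in X}\varepsilon(\rho,o,j)\,e_o . \]
For $j=0,\dots,m-1$ in tur, set $\varepsilon(\rho,o,j)=\varepsilon_j\,\mathrm{sgn}\,(H^{1/2}w)_o$, with $\mathrm{sgn}\,0=1$. Choose $\varepsilon_j\in\{1,-1\}$ so that
\begin{equation}\label{eq:sign}
\tau_{2j+1}\,w^Tf_{2j+1}\ge0 .
\end{equation}
This is possible because $p_j$ and $F_j$ are determined by the signs already chosen. The signs at sites $\ell\ge m$ are arbitrary. Put $\nu=u^{31/16}$. By~\eqref{eq:front}, and since $h^{15}\ge2^{-15}u^{30/16}$,
\begin{equation}\label{eq:kick}
|w^Tf_{2j+1}|=h^{15}\frac{\pi_j}{F_j}\sum_{o\in X}|(H^{1/2}w)_o|\ge1000\,\nu .
\end{equation}

\emph{The recurrence on $X$.} Suppose, for a contradiction, that the weight of $w$ is at most $3$. Then~\eqref{eq:light} holds, and Lemma~\ref{lem:few} gives $\norm{g_i}=\Os(1)$ for $i<2m$. By~\eqref{eq:front}, $\norm{p_j}=\Os(\pi_j)$ for $j<m$, so Lemma~\ref{lem:error} describes these $m$ products. Every other vector operation in~\eqref{eq:pcg} computes the entries on $X$ from entries on $X$ and from the computed scalars. Writing a superscript $X$ for the part on $X$, we can therefore refine~\eqref{eq:three} to
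\begin{equation}\label{eq:onX}
g^X_{i+1}=Bg^X_i-a_ig^X_{i-1}+f_i+\Os(u)\bigl(\norm{g^X_i}+\norm{g^X_{i-1}}+h^{15}\bigr),\qquad0\le i\le2m-2 .
\end{equation}
Let $g_i^\perp=g_i^X-\tau_iw$. Then $g_0^\perp=0$ and
\[ \norm{g^\perp_{i+1}}\le\sqrt5\,\norm{g^\perp_i}+a_i\norm{g^\perp_{i-1}}+\Os(u). \]
The product bound of Lemma~\ref{lem:few} yields $g_i^\perp=\Os(u)$. The error term in~\eqref{eq:onX} is thus $\Os(u)(|\tau_i|+|\tau_{i-1}|)+\Os(u^2)$, which is at most $|\tau_i|+|\tau_{i-1}|+\nu$. Take the component of~\eqref{eq:onX} along $w$, and use~\eqref{eq:sign}. Whenever $a_i\le300$, we obtain
\begin{equation}\label{eq:grow}
(\sigma-1)|\tau_i|+|w^Tf_i|\le302\max\{|\tau_{i-1}|,|\tau_{i+1}|\}+\nu .
\end{equation}

\emph{The contradiction.} At most $11$ of the $m=12(L+3)$ steps are exceptional in Lemma~\ref{lem:few}. Hence there are $L+3$ consecutive steps $j_0,\dots,j_0+L+2$ that are not, and~\eqref{eq:grow} holds for $2j_0\le i\le2j_0+2L+4$.

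Start at whichever of $2j_0+L+2$ and $2j_0+L+3$ is odd. Move $L$ times to a neighbouring index at which $|\tau|$ is largest. All indices visited lie in the above range. By~\eqref{eq:kick} and~\eqref{eq:grow}, we have $|\tau|\ge\nu$ after the first move. By~\eqref{eq:grow}, each later move multiplies $|\tau|$ by at least $(\sigma-2)/302\ge\Lambda_0^{1/4}$. We end at an index $i<2m$ with
\[ \norm{g_i}\ge|\tau_i|\ge\Lambda_0^{(L-1)/4}\nu\ge u^{-3}\nu\ge u^{-1}. \]
This contradicts $\norm{g_i}=\Os(1)$.
\end{proof}

\section{The failure of the parallel update}\label{sec:fail}

\subsection{Prescribing the eigenvalues}

Let $C_0=16\cdot2^{72/c}$. Each round of Section~\ref{sec:matrix} enlarges the outlier, and Lemma~\ref{lem:tune} prepares the preconditioner for the next round.

\begin{proposition}[Any Eigenvalues Are Possible]\label{prop:any}
Let $t\ge t_0$ and
\[ C_0t^2\le\kappa\le2^{ct},\qquad\frac{350\,t}{\log(\kappa/t^2)}\le q\le2^{ct},\qquad1\le d\le2^{ct},\qquad\mu_1,\dots,\mu_d\in[4,2^{ct}]. \]
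There are a matrix $G$ with $n\le3dt^2$ columns and $O(dt^4)$ rows, whose entries are zero or signed powers of two, and $K=O(d\kappa t)$ floating point right-hand sides, with the following properties.
\begin{enumerate}
\item[(i)] The eigenvalues of $Q=G^TG$ lie in an interval $[\lambda_-,\lambda_+]$ containing $1$, with $\lambda_+/\lambda_-\le\kappa$.
\item[(ii)] Run the parallel variant on the systems $Qd_k=b_k$, computing products as $G^T(Gp)$. Its final preconditioner $H$ is positive definite, and $HQ$ has $d$ eigenvalues within $\sqrt u$ of $\mu_1,\dots,\mu_d$.
\item[(iii)] On the same data, the sequential variant keeps all eigenvalues of $H_kQ$ in $[\lambda_-/3,3\lambda_+]$.
\end{enumerate}
\end{proposition}
\begin{proof}
First let $d=1$. Use the matrix of Section~\ref{sec:matrix}, with $\Lambda_0$ the largest power of four not exceeding $\kappa/(4t^2)$. Then $\Lambda_0\ge2^{72/c}$, and (i) holds with the interval $[1/(2t^2),2\Lambda_0]$. Also $\log\Lambda_0\ge\frac12\log(\kappa/t^2)$ and $\log(\kappa/t^2)\le t$, so
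\[ m\le\frac{288\,t}{\log(\kappa/t^2)}+60\le q . \]

The hypotheses of Proposition~\ref{prop:repeat} hold for $\rho=1$ and $H=I$, with $\Lambda\le2^{ct}$. Suppose that they hold for round $\rho$, with $\Lambda\le2^{ct}$. Choose the signs of this round and the next right-hand side as in that proposition. All earlier vectors were supported on $X_{\rho-1}$, so by Lemma~\ref{lem:causal} this choice does not alter any earlier computation. The columns of $S$, $Y$ and $HY$ are supported on $X_\rho$. Hence the computed $H_+$ is again the direct sum of a block on $X_\rho$ and an identity matrix.

By Lemma~\ref{lem:normal}(iii), the largest eigenvalue of $H_+Q$ is at least $4\Lambda-\Os(u)$. By Lemma~\ref{lem:normal}(ii), all eigenvalues lie between $1/(3t^2)$ and $q+q^2\Lambda+1\le\omega$, well inside the standing bounds. Now apply Lemma~\ref{lem:tune} on the block $X_\rho$ with $\zeta=0$, once for each eigenvalue other than the largest. After at most $3t^2$ systems these eigenvalues are $1+\Os(u)$, and the largest is at least $3\Lambda$. This restores the hypotheses of Proposition~\ref{prop:repeat}.

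Perform at least one round, and stop when the largest eigenvalue is at least $\mu_1$. As $3^t>2^{ct}$, the $t$ available rounds suffice. The unused signs are arbitrary. Next apply Lemma~\ref{lem:tune} repeatedly with $\zeta=1/(200\sqrt\kappa)$, to the largest eigenvalue $\Lambda$ and to an eigenvalue $\mu=1+\Os(u)$. While $\Lambda\ge4$, each application lowers $\Lambda$ by at least $\zeta^2\Lambda/2$. In the last application take a smaller $\zeta$ if necessary. After $O(\kappa t)$ systems, $\Lambda=\mu_1+\Os(u)$. The total number of systems is $O(t^3+\kappa t)=O(\kappa t)$, which proves (ii) for $d=1$.

For general $d$, take a direct sum of $d$ such matrices and treat the blocks one after another. A system supported on one block leaves the other blocks of $H$ exactly unchanged. Finally, $n,K\le\omega$, so Proposition~\ref{prop:safe} gives (iii).
\end{proof}

A second pass is the usual remedy for classical Gram--Schmidt, but it does not help here. If each update is applied twice, the new matrix dominates $(I-P)^2M(I-P)^2$ up to $\Os(u)$. A weight above $3$ gives $w^T(I-P)^2w\ge4$, so the outlier grows by a factor of at least $16$, up to the same error. One-column updates are idempotent, and the standing bounds still hold. Thus Proposition~\ref{prop:any} remains true for this variant.

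\subsection{Iteration counts and the threshold}

A single outlier costs exact PCG only one step. Proposition~\ref{prop:any} lets us place many outliers where they cost the most.

\begin{corollary}[Worse Than No Preconditioner]\label{cor:slow}
Let $t\ge t_0$, $\kappa=C_0t^2$, $q=t$ and $2\le d\le2^{ct/3}$. The data in Proposition~\ref{prop:any} can be chosen so that, for some right-hand side, exact PCG with the final preconditioner of the parallel variant needs at least $d\ge n/(3t^2)$ steps to halve the $Q$-norm of the error. With the preconditioner of the sequential variant, or with none, $O(t)$ exact steps suffice for every right-hand side.
\end{corollary}
\begin{proof}
The choice $q=t$ is allowed because $\log C_0\ge350$. Prescribe the Chebyshev points
\[ \mu_i=4+16d^2\Bigl(1-\cos\frac{(i-1)\pi}{d-1}\Bigr),\qquad i=1,\dots,d . \]
Let $\mu_i'$ be the eigenvalues of $HQ$ that are obtained, and $w_i$ corresponding $Q$-orthonormal eigenvectors. Put
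\[ \theta_i=\prod_{l\ne i}\frac{\mu'_l}{\mu'_l-\mu'_i},\qquad\Theta=\sum_i|\theta_i| . \]
At the unperturbed points, Lagrange interpolation of the Chebyshev polynomial $T_{d-1}$ shows that this sum equals $T_{d-1}(1+1/(4d^2))\le\cosh(1/\sqrt2)<1.3$. The points $\mu_i$ are at least $32$ apart, so the perturbation changes each $\theta_i$ by a factor $1+O(d\sqrt u)$. Hence $\Theta<2$.

Take the right-hand side whose solution is $\sum_i(|\theta_i|/\Theta)^{1/2}w_i$, a vector of $Q$-norm one. After fewer than $d$ steps, the error is this vector multiplied by $\psi(HQ)$, for a polynomial $\psi$ of degree less than $d$ with $\psi(0)=1$. Interpolation and the Cauchy--Schwarz inequality give
\[ 1=\sum_i\theta_i\psi(\mu_i')\le\Theta\Bigl(\sum_i\frac{|\theta_i|}{\Theta}\,\psi(\mu_i')^2\Bigr)^{1/2}. \]
So the error has $Q$-norm at least $1/\Theta>1/2$. The last claim is the Chebyshev bound for condition number $9\kappa$.
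\end{proof}

Exact PCG finishes within $n$ steps for every positive definite preconditioner. The preconditioner of Corollary~\ref{cor:slow} is therefore within a factor $3t^2$ of the worst possible.

Call a pair $(q,\kappa)$ \emph{safe} if the parallel variant keeps the spectrum in $[\lambda_-/3,3\lambda_+]$ on every input for which Proposition~\ref{prop:safe} guarantees this for the sequential variant.

\begin{corollary}[The Threshold]\label{cor:threshold}
Let $t\ge t_0$, $\kappa\ge2$ and $q,\kappa\le2^{ct}$.
\begin{enumerate}
\item[(i)] If $\kappa\ge t^3$, then $(q,\kappa)$ is safe for $q\le4ct/\log\kappa$ and is not safe for $q\ge1050\,t/\log\kappa$.
\item[(ii)] If $q\ge t$, then $(q,\kappa)$ is safe for $\kappa\le c^2t^2/\log^4t$ and is not safe for $\kappa\ge C_0t^2$.
\end{enumerate}
\end{corollary}
\begin{proof}
Both safe cases satisfy~\eqref{eq:safe}. For the other two, apply Proposition~\ref{prop:any} with $d=1$ and $\mu_1=2^{ct}$. In its proof $\lambda_+\le\kappa/(2t^2)$, so the eigenvalue obtained exceeds $3\lambda_+$. For (i), note that $\kappa\ge t^3$ implies $\log(\kappa/t^2)\ge\frac13\log\kappa$, and also $\kappa\ge C_0t^2$ once $t_0\ge C_0$.
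\end{proof}

\section{Conclusion}\label{sec:conc}

The equivalence between one parallel quNac update and $q$ BFGS updates has a limited range in floating point arithmetic. For large $t$ and $t^3\le\kappa\le2^{ct}$, blocks of order $t/\log\kappa$ are safe, and this can be improved by at most a constant factor. Beyond that size, rounding alone can turn the full memory preconditioner of a fixed matrix into one that is nearly as bad as possible. The stability of the sequential variant shows that the fault lies in treating $S^TQS$ as the identity.

Our right-hand sides are chosen for the purpose, as the general problem in~\cite{GG} allows. We have not shown that they occur as the gradients of a Newton-PCG run on a convex function, and we have made no numerical tests. The example also does not apply to the limited memory method of~\cite{GG}. That method restarts from a given matrix at every update, so Lemma~\ref{lem:normal}(ii) limits the growth of the largest eigenvalue to a factor of order $q^2$.

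Two questions remain. One is to close the gap of $\log^4t$ in Corollary~\ref{cor:threshold}(ii). The other concerns the compact representation of Byrd, Nocedal and Schnabel~\cite{BNS}. It reproduces sequential BFGS updates by block operations and small triangular solves, without assuming conjugacy. A rounding error analysis of that form along a sequence of systems could provide a parallel update that is safe for much larger blocks.

\end{document}
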